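# Exact Rate Certificates for Stochastic Optimization Methods Using Jump Systems and Path-Dependent Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Seiler and Rantzer (2017) modeled SAGA, SAG, Finito and SDCA as jump systems, and gave a linear matrix inequality (LMI) that is sufficient for linear convergence under two types of quadratic inequalities. We extend their test to a necessary and sufficient one. Let $\rho_*$ be the true worst-case mean-square rate under these inequalities. Let $\rho_h$ be the best rate certified when the Lyapunov matrix and the multipliers depend on the last $h$ sampled indices. Under a nondegeneracy condition met by all four methods, we prove
$$\rho_*\le\rho_h\le\sqrt{\theta_h}\,\rho_*,\qquad\text{where }\theta_h>1\text{ solves }\theta^{h+1}=\theta^h+1 .$$
The factor tends to one and does not depend on the method, its state dimension, the sample size, the sampling distribution or the condition number. It is optimal for every $h$, and computing $\rho_*$ to arbitrary precision is #P-hard. For the same function class without individual convexity, we find the exact leading term of the rate of SAGA and show that the original LMI misses it. We also prove that no incremental jump system improves the order $n+L^2/m^2$ on this class.

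## 1. Introduction

An automated convergence proof is most informative when its failure also tells us something about the algorithm. This paper provides such a guarantee for stochastic methods applied to
$$\min_{x\in\mathbb R^p}\ g(x):=\frac1n\sum_{i=1}^n f_i(x).$$
Standard examples are SAG (Schmidt et al., 2017), SAGA (Defazio et al., 2014a), Finito (Defazio et al., 2014b) and SDCA without duality (Shalev-Shwartz, 2016).

Building on Lessard et al. (2016), Hu et al. (2017) wrote each of these methods as a linear jump system in feedback with the gradients. Their Theorem 1 gives an LMI that certifies a rate for all functions obeying certain sector inequalities. It does not say how far the certified rate can be from the true one.

Later work broadened the available certificates (Hu et al., 2018; Taylor and Bach, 2019), and several kinds of tightness are known. For deterministic methods, Taylor et al. (2018) decide whether a Lyapunov function of a prescribed form exists. Stochastic performance estimation can be exact over a fixed horizon (Rubbens et al., 2025; Hu and Ouyang, 2026). Kharitenko and Scherer (2022) prove that a multiplier test for time-invariant systems is exact when the dimension is unrestricted. For jump systems, small-gain arguments give sufficient conditions for robust stability (Todorov and Fragoso, 2010; Xiao et al., 2025).

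The work closest in technique concerns switched linear systems. Lyapunov matrices indexed by recent modes were introduced by Bliman and Ferrari-Trecate (2003) and Lee and Dullerud (2006). With memory $h$, they approximate the joint spectral radius within $d^{1/(2h+2)}$, where $d$ is the state dimension (Ahmadi et al., 2014). We borrow this indexing. To our knowledge, no converse with an approximation guarantee was known for the mean-square problem of Hu et al. (2017).

We establish the following results.

1. A hierarchy of LMIs, whose first level contains the test of Hu et al. (2017), determines the exact worst-case rate. Level $h$ loses at most the universal factor $\sqrt{\theta_h}$.
2. This factor cannot be reduced for any $h$. Computing the exact rate is #P-hard.
3. For SAGA with $n$ proportional to $L^2/m^2$, we compute the limit of $n(1-\rho_*^2)$. It is strictly better than what the original LMI can certify.
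4. Under the sector inequalities without individual convexity, every incremental jump system has complexity factor $\Omega(n+L^2/m^2)$. Moreover, the sector inequalities alone cannot justify the usual stepsize of SAG.

The main new tool is a rounding lemma. An infeasible LMI yields a slow trajectory that obeys the constraints only in conditional expectation. We split this trajectory into orthogonal pieces and rescale them so that the constraints hold on every sample path. The resulting loss satisfies a generalized Fibonacci recursion.

Throughout, exactness refers to the function class in Theorem 1 of Hu et al. (2017), with $p$ unrestricted. On smaller classes, such as smooth convex components, our upper bounds remain valid but need not be exact.

Sections 2 and 3 set up the model. Section 4 states the results, Section 5 proves them, and Section 6 lists open problems.

## 2. Preliminaries

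### 2.1 Notation and Background

Let $\mathcal N=\{1,\dots,n\}$, and let $e_i$ denote a standard basis vector. A bar denotes an average over $\mathcal N$, as in $\bar w=\frac1n\sum_jw_j$. Matrices act blockwise on tuples of vectors from a Euclidean space $E$, so we omit Kronecker factors. The Gram matrix of a tuple is its matrix of inner products.

The indices $i_k$ are IID with $\mathbb P(i_k=i)=\pi_i>0$. Given a memory length $h\ge0$, we add dummy indices $i_{-h},\dots,i_{-1}$ and put
$$\sigma_k=(i_{k-h},\dots,i_{k-1})\in\mathcal N^h .$$
Let $\mathcal F_k$ be generated by $i_{-h},\dots,i_{k-1}$. We write $\sigma\circ i$ for the last $h$ letters of the word $\sigma i$, so that $\sigma_{k+1}=\sigma_k\circ i_k$. For $h=0$ the only word is the empty one.

### 2.2 Quadratic Constraints

Fix scalars $L,\nu,\gamma$ with $L>\max\{0,-\nu,-\gamma\}$. For $v\in E$ and $w\in E^n$, define
$$q_0(v,w)=2\langle Lv-\bar w,\ \nu v+\bar w\rangle,\qquad q_j(v,w)=2\langle Lv-w_j,\ \gamma v+w_j\rangle\quad(j\in\mathcal N).$$
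The pair $(v,w)$ is *admissible* if all $q_l(v,w)\ge0$, and *strictly admissible* if all are positive. With $v=x-x^*$ and $w_j=\nabla f_j(x)-\nabla f_j(x^*)$, these are the inequalities of Hu et al. (2017). The choice $\nu=-m$ covers $L$-smooth, $m$-strongly convex $g$. The choices $\gamma=-m,0,L$ cover $L$-smooth components that are $m$-strongly convex, convex or arbitrary, respectively.

Each $q_l$ is concave in $w$, depends only on the Gram matrix of $(v,w)$, and is additive over orthogonal direct sums. Admissibility bounds $\|w\|$ by a constant times $\|v\|$. We fix $a^\circ\in(\max\{-\nu,-\gamma\},L)$. The choice $w_j=a^\circ v$ is then strictly admissible for $v\ne0$.

## 3. The Jump System Model and Its Worst-Case Rate

The model of Hu et al. (2017) is
$$\xi^{k+1}=A_{i_k}\xi^k+B_{i_k}w^k,\qquad v^k=C\xi^k, \tag{1}$$
with $w^k_j=\nabla f_j(v^k)$. Here $A_i\in\mathbb R^{d\times d}$, $B_i\in\mathbb R^{d\times n}$ and $C\in\mathbb R^{1\times d}$. For example, SAGA has $\xi=(y_1,\dots,y_n,x)$ and $v=x$. When $i$ is sampled, it performs
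$$x^+=x-\alpha(w_i-y_i+\bar y),\qquad y_i^+=w_i. \tag{2}$$
SAG has the same table update, with $x^+=x-\alpha\bar y^+$.

An *instance* consists of a dimension $p$, functions $f_j\in C^1(\mathbb R^p)$, and points $x^*,\xi^*$ such that:

- the inequalities of Section 2.2 hold at every $x$;
- $C\xi^*=x^*$ and $\xi^*=A_i\xi^*+B_iw^*$ for all $i$, where $w_j^*=\nabla f_j(x^*)$.

The worst-case rate is defined by
$$\rho_*^2=\limsup_{k\to\infty}(\Gamma_k^*)^{1/k},\qquad \Gamma_k^*=\sup_{\text{instances},\ \xi^0\ne\xi^*}\frac{\mathbb E\|\xi^k-\xi^*\|^2}{\|\xi^0-\xi^*\|^2}.$$
Hu et al. also assume that $x^*$ is the unique stationary point of the objective. Our lower-bound instances have this property in all the settings they treat, namely $\nu<0$, and $\nu=0$ with the regularizer of SDCA.

We call (1) *nondegenerate* if the rows $CB_1,\dots,CB_n$ are nonzero and pairwise distinct. SAGA, Finito and SDCA have $CB_i=-\alpha e_i^T$, and SAG has $CB_i=-(\alpha/n)e_i^T$. All four are nondegenerate.

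It helps to allow inputs that do not come from a function. An *admissible trajectory* is a solution of (1) in some Euclidean space in which $\xi^0$ is deterministic, $w^k$ is a function of $i_0,\dots,i_{k-1}$, and $(v^k,w^k)$ is always admissible. Let $\Gamma_k$ be the supremum of $\mathbb E\|\xi^k\|^2$ over these trajectories with $\|\xi^0\|=1$. Conditioning gives $\Gamma_{k+l}\le\Gamma_k\Gamma_l$, so
$$\rho_{\rm ad}^2:=\lim_k\Gamma_k^{1/k}=\inf_{k\ge1}\Gamma_k^{1/k}. \tag{3}$$
Subtracting the equilibrium turns any run of the method into an admissible trajectory. Hence $\Gamma_k^*\le\Gamma_k$. Lemma 9 proves equality for nondegenerate systems.

## 4. Exact Analysis Using Semidefinite Programs

### 4.1 A Necessary and Sufficient LMI Condition

Put $M_i=[A_i\ \ B_i]$ and $J=[I_d\ \ 0]$. Let $Q_l$ be the symmetric matrix of the quadratic form $(\xi,w)\mapsto q_l(C\xi,w)$ on $\mathbb R^{d+n}$. We seek matrices $P_\sigma\succ0$ and scalars $\lambda_{\sigma,l}\ge0$ such that
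$$\sum_{i=1}^n\pi_iM_i^TP_{\sigma\circ i}M_i-\rho^2J^TP_\sigma J+\sum_{l=0}^n\lambda_{\sigma,l}Q_l\preceq0\qquad\text{for all }\sigma\in\mathcal N^h. \tag{4}$$
Let $\rho_h$ be the infimum of the $\rho>0$ for which (4) is feasible.

The LMI of Hu et al. (2017) is the case $h=0$ with uniform sampling and a common multiplier for $q_1,\dots,q_n$. For their four methods, the common multiplier is no restriction, because a solution can be averaged over all relabelings of the components.

**Theorem 1.** *Let $h\ge0$, and let $\theta_h>1$ solve $\theta^{h+1}=\theta^h+1$.*

1. *If (4) is feasible, then every instance satisfies*
$$\mathbb E\|\xi^k-\xi^*\|^2\le\frac{\max_\sigma\lambda_{\max}(P_\sigma)}{\min_\sigma\lambda_{\min}(P_\sigma)}\ \rho^{2k}\,\|\xi^0-\xi^*\|^2 .$$
2. *If the system is nondegenerate, then (4) is feasible for every $\rho>\sqrt{\theta_h}\,\rho_*$.*

*Consequently, a nondegenerate system satisfies*
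$$\rho_*\le\rho_h\le\sqrt{\theta_h}\,\rho_*,\qquad \lim_{h\to\infty}\rho_h=\rho_*. \tag{5}$$
*For an arbitrary system, (5) holds with $\rho_{\rm ad}$ in place of $\rho_*$.*

The proof is in Section 5.1. Statement 1 is the usual Lyapunov argument. Statement 2 combines duality, rounding, and interpolation by gradients.

We have $\theta_0=2$, $\theta_1=(1+\sqrt5)/2$, and $\theta_h=1+(1+o(1))\frac{\ln h}{h}$. Thus a nondegenerate method has $\rho_*<1$ if and only if (4) is feasible for some $h$ and some $\rho<1$. Memory $h=O(\epsilon^{-1}\log\epsilon^{-1})$ determines $\rho_*$ within a factor $1+\epsilon$. Condition (4) consists of $n^h$ inequalities of order $d+n$, so its size is polynomial for each fixed $\epsilon$.

### 4.2 Sharpness of the Condition

**Theorem 2.** *Take $n=2$, uniform sampling, $L=3$ and $\nu=\gamma=-1$.*

1. *For every $h\ge0$ and $\epsilon>0$, there is a nondegenerate system with $\rho_h\ge1$ and $\rho_*^2\le\theta_h^{-1}+\epsilon$.*
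2. *Given a nondegenerate rational system and an integer $b$ in unary, computing $\rho_*$ within $2^{-b}$ is #P-hard.*

*In both constructions, each step uses only the sampled gradient.*

So the constant in (5) is optimal, and no fixed memory certifies all convergent systems.

### 4.3 New Analytical Rate Bounds

In this subsection $n\ge2$, $\nu=-m$ and $\gamma=L$, with $0<m<L$. This is the setting without individual convexity. We first show that memory matters for a standard method.

**Corollary 3 (Rate of SAGA).** *Consider (2) with uniform sampling, and put $\beta=1-1/n$.*

1. *If $0<\alpha\le2/(L+m)$, $\sqrt\beta<\rho\le1$, and*
$$(1-\alpha m)^2+\alpha^2L^2\left[1+\frac{2}{n(\rho-\beta)}+\frac{1+1/(n\rho)}{n(\rho^2-\beta)}\right]\le\rho^2, \tag{6}$$
*then $\rho_*\le\rho$.*
2. *Let $n\to\infty$ with $\alpha m=a/n$ and $\alpha^2L^2=b/n$, where $a>2b>0$ are fixed. Define*
$$\varphi_0(s)=1+\frac2{\sqrt{1-s}}+\frac1{1-s},\qquad\varphi_1(s)=1+\frac2{1-s/2}+\frac1{1-s},$$
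*and let $s_j\in(0,1)$ solve $s+b\varphi_j(s)=2a$. Then*
$$\limsup_n\ n(1-\rho_0^2)\ \le\ s_0\ <\ s_1\ =\ \lim_n\ n(1-\rho_*^2).$$

For example, $a=39/8$ and $b=1$ give $s_0=0.75$ and $s_1\approx0.786$. The gain is modest, but it persists as $n$ grows, and no choice of variables in the original LMI recovers it.

Call (1) an *incremental method* if $B_i=b_ie_i^T$ with $Cb_i\ne0$, and an equilibrium $\xi^*$ exists for every $x^*$ and every $w^*$ with $\sum_jw_j^*=0$. SAGA, SAG and Finito are examples.

**Corollary 4 (Lower bound for all incremental methods).** *For any state dimension and sampling distribution, an incremental method satisfies*
$$\rho_*^2\ge1-\min\left\{\frac1n,\ \frac{m^2}{L^2}\right\}.$$

Hu et al. (2017) certify $\rho^2=1-1/(8(n+L^2/m^2))$ for SAGA. By Corollary 4, the order of this bound is optimal under their quadratic inequalities. Faster results for sums of nonconvex functions, such as Allen-Zhu (2018), use stronger hypotheses.

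### 4.4 Further Discussion on SAG

Hu et al. (2017) found numerically that their LMI does not recover the known rate of SAG. The next result shows that no argument based only on their inequalities can do so.

**Corollary 5.** *Let $n\ge2$, $0<m<L$, $\nu=-m$ and $\gamma\in\{-m,0,L\}$. SAG with uniform sampling has $\rho_*>1$ whenever*
$$\alpha>\frac{4(L+m)}{(2n-1)(L-m)^2}.$$

This covers the stepsize $1/(16L)$ of Schmidt et al. (2017) when $L\ge2m$ and $n\ge200$. The underlying rotation example was used numerically by Morin and Giselsson (2019) for cocoercive operators. Lemma 9 transfers it to gradients.

## 5. Main Technical Proofs

### 5.1 Proof of the Main LMI Condition (Theorem 1)

A solution of (1) is *$h$-admissible* if $(\xi^k,w^k)$ is $\mathcal F_k$-measurable and
$$\mathbb E[q_l(v^k,w^k)\mid\sigma_k]\ge0\qquad\text{for all }k,l .$$
Every admissible trajectory is $h$-admissible.

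Suppose (4) holds, and put $V_k=\langle\xi^k,P_{\sigma_k}\xi^k\rangle$. Evaluating (4) at $(\xi^k,w^k)$ gives
$$\mathbb E[V_{k+1}\mid\mathcal F_k]-\rho^2V_k+\sum_l\lambda_{\sigma_k,l}\,q_l(v^k,w^k)\le0 .$$
The multipliers depend only on $\sigma_k$, so
$$\mathbb EV_{k+1}\le\rho^2\,\mathbb EV_k\quad\text{along every $h$-admissible trajectory.} \tag{7}$$
This proves Statement 1 and $\rho_{\rm ad}\le\rho_h$. The converse takes four lemmas.

**Lemma 6 (Duality).** *If (4) is infeasible, then for each $K$ there is an $h$-admissible trajectory of length $K$ with $\mathbb E\|\xi^K\|^2\ge\rho^{2K}\mathbb E\|\xi^0\|^2>0$.*

*Proof.* Let $\mathcal L_\sigma(P,\lambda)$ be the left side of (4). The range of the linear map $(P,\lambda)\mapsto(-\mathcal L(P,\lambda),P,\lambda)$ misses the interior of the product of the positive cones. By separation, some nonzero element of that product is orthogonal to the range. Its first components are matrices $X_\sigma\succeq0$. With $G_\sigma=JX_\sigma J^T$, orthogonality identifies its other components as
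$$\sum_{(\sigma,i):\,\sigma\circ i=\tau}\pi_iM_iX_\sigma M_i^T-\rho^2G_\tau\succeq0,\qquad\operatorname{tr}(Q_lX_\sigma)\ge0. \tag{8}$$
Hence some $X_\sigma$ is nonzero. Each $X_\sigma$ is the Gram matrix of a tuple $(\xi,w)$ with $(C\xi,w)$ admissible, and $\xi=0$ forces $w=0$. So some $G_\sigma$ is nonzero.

Write $G_{k,\sigma}=\mathbb E[\operatorname{Gram}(\xi^k)\mathbf 1_{\sigma_k=\sigma}]$. Choose $\xi^0$ as a function of $\sigma_0$ so that $G_{0,\sigma}=G_\sigma$. Assume inductively that $R_\sigma=G_{k,\sigma}-\rho^{2k}G_\sigma\succeq0$ for all $\sigma$. Let $D$ be the matrix of the map $\xi\mapsto(\xi,a^\circ C\xi,\dots,a^\circ C\xi)$, and put
$$X'_\sigma=\rho^{2k}X_\sigma+DR_\sigma D^T .$$
This matrix is positive semidefinite, has upper-left block $G_{k,\sigma}$, and satisfies $\operatorname{tr}(Q_lX'_\sigma)\ge0$. By Schur complements,
$$X'_\sigma=\begin{bmatrix}I\\F\end{bmatrix}G_{k,\sigma}\begin{bmatrix}I\\F\end{bmatrix}^T+\begin{bmatrix}0&0\\0&S\end{bmatrix}$$
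for some $F$ and some $S\succeq0$.

On the event $\sigma_k=\sigma$, set $w^k=F\xi^k+z$. Here $z$ is a constant tuple in new orthogonal coordinates, with Gram matrix $S/\mathbb P(\sigma_k=\sigma)$. Then $\mathbb E[\operatorname{Gram}(\xi^k,w^k)\mathbf 1_{\sigma_k=\sigma}]=X'_\sigma$, so step $k$ is $h$-admissible. Independence of $i_k$ and (8) give $G_{k+1,\tau}\succeq\rho^{2k+2}G_\tau$. Summing traces at time $K$ proves the lemma. ∎

**Lemma 7 (Linear extension).** *If $(v,w)$ is admissible in $E$, there is a linear map $T:E\to E^n$ with $Tv=w$ such that $(u,Tu)$ is admissible for all $u\in E$.*

*Proof.* If $v=0$, take $(Tu)_j=a^\circ u$. Otherwise normalize $\|v\|=1$ and write $w_j=a_jv+z_j$ with $z_j\perp v$. Define
$$(Tu)_j=a_ju+Z_ju,\qquad Z_ju=\langle v,u\rangle z_j-\langle z_j,u\rangle v .$$
Then $Tv=w$ and $Z_ju\perp u$. Bessel's inequality gives $\|Z_ju\|\le\|z_j\|\|u\|$. Therefore
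$$q_j(u,Tu)=2(L-a_j)(\gamma+a_j)\|u\|^2-2\|Z_ju\|^2\ge\|u\|^2q_j(v,w)\ge0 .$$
The same calculation with $\bar a$, $\bar z$ and $\nu$ handles $q_0$. ∎

**Lemma 8 (Rounding).** *Every $h$-admissible trajectory satisfies*
$$\mathbb E\|\xi^K\|^2\le\theta_h^{K+h}\,\Gamma_K\,\mathbb E\|\xi^0\|^2 .$$

*Proof.* Let $H_k$ be the Euclidean space of $\mathcal F_k$-measurable random vectors in $E$, with norm $\|u\|_2=(\mathbb E\|u\|^2)^{1/2}$. It is the orthogonal sum of the subspaces supported on the events $\{\sigma_k=\sigma\}$. In each subspace, the restriction of $(v^k,w^k)$ is an admissible pair. Applying Lemma 7 in each one gives a linear map $T_k:H_k\to H_k^n$ with
$$T_kv^k=w^k,\qquad\mathbb E[q_l(u,T_ku)\mid\sigma_k]\ge0\quad\text{for all }u\in H_k. \tag{9}$$

*Step 1: split the trajectory.* We define solutions $(\xi_s^k,v_s^k,w_s^k)$ of (1), called pieces, for $s=-1,0,\dots,K-1$. Piece $-1$ starts at $\xi^0$, and the others start at zero. At time $k$, piece $s$ is *old* if $s=-1$ or $s<k-h$. It is *young* if $\max\{0,k-h\}\le s<k$.

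Let $r^k=\sum_{s\text{ old}}v_s^k$. Orthogonal projection in $H_k$ gives
$$T_kr^k=a_kr^k+z^k,$$
where $a_k\in\mathbb R^n$ is deterministic and $\mathbb E\langle r^k,z_j^k\rangle=0$ for all $j$. If $r^k=0$ in $H_k$, take $z^k=0$ and all entries of $a_k$ equal to $a^\circ$. Assign the inputs
$$w_s^k=\begin{cases}a_kv_s^k,&s\text{ old},\\ T_kv_s^k,&s\text{ young},\\ z^k,&s=k,\\ 0,&s>k.\end{cases}$$
If the states of the pieces sum to $\xi^k$, these inputs sum to $T_kv^k=w^k$. By induction, $\xi^k=\sum_s\xi_s^k$ for all $k\le K$.

*Step 2: separate and rescale the pieces.* For $0\le s\le k$ and $u\in H_k$, freezing the indices $i_s,\dots,i_{k-1}$ leaves an element of $H_s$. Call it $[u]_s$. It is a function of the frozen indices, and
$$\langle[u]_s,[u']_s\rangle_{H_s}=\mathbb E[\langle u,u'\rangle\mid i_s,\dots,i_{k-1}]. \tag{10}$$
Let $H_{-1}$ be a second copy of $H_0$, and let $[u]_{-1}$ be the copy of $[u]_0$. In the orthogonal sum $\bigoplus_{s=-1}^{K-1}H_s$, define
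$$\hat\xi^k=\bigoplus_sc_s[\xi_s^k]_s,\qquad\hat w^k=\bigoplus_sc_s[w_s^k]_s,\qquad\hat r^k=\bigoplus_{s\text{ old}}c_s[v_s^k]_s,$$
where terms with $s>k$ are zero. The scalars are chosen recursively:
$$c_{-1}=1,\qquad c_k=\|\hat r^k\|/\|r^k\|_2,$$
with $c_k=1$ if $\|r^k\|_2=0$.

Each $c_k$ depends only on $i_0,\dots,i_{k-1}$, and so does $\hat w^k$. The pair $(\hat\xi,\hat w)$ solves (1). Its initial state is deterministic, with $\|\hat\xi^0\|^2=\mathbb E\|\xi^0\|^2$.

*Step 3: check admissibility on every path.* If $s$ is young at time $k$, then $(i_s,\dots,i_{k-1})$ is part of $\sigma_k$. By (9) and (10), the component of $(C\hat\xi^k,\hat w^k)$ in $H_s$ is admissible.

The remaining components form the pair
$$\big(\hat r^k,\ a_k\hat r^k+c_k[z^k]_k\big),$$
in which $[z^k]_k$ is orthogonal to $\hat r^k$. If $\|r^k\|_2>0$, its Gram matrix is $c_k^2$ times the Gram matrix of $(r^k,T_kr^k)$ in $H_k$. It is then admissible by (9). If $\|r^k\|_2=0$, it is admissible by the choice of $a^\circ$. So the new trajectory is admissible, and
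$$\mathbb E\|\hat\xi^K\|^2\le\Gamma_K\,\mathbb E\|\xi^0\|^2. \tag{11}$$

*Step 4: bound the loss.* Put $\mu_s=\mathbb Ec_s^2$. The variables $c_s$ and $[u]_s$ depend on disjoint sets of indices. Hence
$$\mathbb E\|\hat r^k\|^2=\sum_{s\text{ old}}\mu_s\|v_s^k\|_2^2,\qquad\mathbb E\|\hat\xi^K\|^2=\sum_s\mu_s\|\xi_s^K\|_2^2 .$$
The first identity shows inductively that every $\mu_s$ is positive. Define $F_k=1+\sum_{0\le s<k}\mu_s^{-1}$, so that $F_k=1$ for $k\le0$. The sum of $\mu_s^{-1}$ over the pieces that are old at time $k$ equals $F_{k-h}$. Cauchy–Schwarz gives
$$\|r^k\|_2^2\le F_{k-h}\,\mathbb E\|\hat r^k\|^2 .$$
Thus $\mu_k^{-1}\le F_{k-h}$. This also holds when $\|r^k\|_2=0$, since then $\mu_k=1$. We obtain
$$F_{k+1}\le F_k+F_{k-h},$$
and induction yields $F_k\le\theta_h^{k+h}$ for $k\ge-h$. A final use of Cauchy–Schwarz gives $\mathbb E\|\xi^K\|^2\le F_K\,\mathbb E\|\hat\xi^K\|^2$. Combine this with (11). ∎

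**Lemma 9 (Realization by gradients).** *A nondegenerate system has $\Gamma_K^*=\Gamma_K$ for every $K$. The supremum is approached by $C^\infty$ instances with $x^*=0$, $w^*=0$ and $\xi^*=0$.*

*Proof.* A trajectory of length $K$ is determined by $\xi^0$ and the inputs $w_t$ at the words $t$ of length less than $K$. Its states, and its query points $v_t$, are linear in these parameters. We approximate a given admissible trajectory in three steps.

First we make it strictly admissible. There is a strictly admissible scalar trajectory: start with $C\xi^0\ne0$, and note that whenever $v_t\ne0$ the strictly admissible inputs form a nonempty open set. Since $CB_i\ne0$, we can pick one for which all the next query points are nonzero. Append a small multiple of this trajectory as an extra coordinate.

Next we make the query points distinct. Take words $t\ne t'$ with $|t|\ge|t'|$, and write $t=\tau i$. The coefficient of $w_\tau$ in $v_t-v_{t'}$ is $CB_i-CB_{i'}$ if $t'=\tau i'$, and $CB_i$ otherwise. It is nonzero in both cases. So each equation $v_t=v_{t'}$ defines a proper subspace of the parameter space. A small perturbation avoids all these subspaces and preserves strict admissibility. The points $v_t$ are also nonzero, because $q_l(0,w)\le0$.

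Finally we interpolate. Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[2,\infty)$, and $0\le\psi'\le1$. Then $\chi(r)=\psi(\epsilon\ln(\epsilon/r))$ equals one near zero, vanishes for $r\ge\epsilon$, and satisfies $|r\chi'(r)|\le\epsilon$. Set
$$f_j(x)=\frac{a^\circ}2\|x\|^2+\sum_t\chi(\|x-v_t\|)\,\langle w_{t,j}-a^\circ v_t,\ x-v_t\rangle .$$
For small $\epsilon$, the balls of radius $\epsilon$ about the $v_t$ are disjoint and avoid the origin. We have $\nabla f_j(v_t)=w_{t,j}$, and $\nabla f_j(x)=a^\circ x$ outside the balls.

Inside the ball about $v_t$,
$$x=v_t+O(\epsilon),\qquad\nabla f_j(x)=(1-\chi)a^\circ v_t+\chi w_{t,j}+O(\epsilon).$$
By concavity, each $q_l$ has a positive lower bound at the leading terms, uniformly in $\chi\in[0,1]$. So the $f_j$ form an instance for small $\epsilon$. On this instance the method reproduces the perturbed trajectory. ∎

To finish the proof of Theorem 1, suppose (4) is infeasible. Lemmas 6 and 8 give $\rho^{2K}\le\theta_h^{K+h}\Gamma_K$ for all $K$. Hence $\rho^2\le\theta_h\rho_{\rm ad}^2$. For nondegenerate systems, Lemma 9 gives $\rho_{\rm ad}=\rho_*$. ∎

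### 5.2 Proof of Sharpness and Hardness (Theorem 2)

Write $w_j=2v+u_j$. Then $q_j=2(\|v\|^2-\|u_j\|^2)$ and $q_0\ge(q_1+q_2)/2$. We describe the systems in terms of $u$. Substituting $u_j=w_j-2C\xi$ puts them in the form (1).

**Statement 1.** Let $\theta=\theta_h$, $a=\theta^{-1}$ and $b=\theta^{-h-1}$. Then
$$a+b=1,\qquad a^2+b^2\theta^h=\theta^{-1}.$$
The state is $(y,z_0,\dots,z_h)$, with $v=z_h$. The two modes are
$$\begin{array}{llll}i=1:&y^+=\sqrt2\,a(y+u_1),&z_0^+=0,&z_j^+=\sqrt2\,z_{j-1}\quad(j\ge1),\\ i=2:&y^+=0,&z_0^+=\sqrt2\,b(y+u_2),&z_j^+=0\quad(j\ge1).\end{array}$$
In mode $i$ we also add $\delta u_i$ to $z_h^+$. The system is nondegenerate for $\delta>0$.

First let $\delta=0$ and consider an admissible trajectory. After one step in mode 2, or $h+1$ steps in mode 1, at most one state block is nonzero. This property persists, because $u=0$ whenever $z_h=0$. On such states, the function
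$$V=\|y\|^2+\sum_{j=0}^h\theta^{h-j}\|z_j\|^2$$
satisfies $\mathbb EV^+\le V/\theta$. Indeed, equality holds if the nonzero block is $z_j$ with $j<h$. If it is $y$ or $z_h$, then $\mathbb EV^+\le(a^2+b^2\theta^h)V$. Therefore $\rho_{\rm ad}^2\le1/\theta$ at $\delta=0$.

Every admissible trajectory is generated by relations $u_j=U_jv$, with contractions $U_j$ that depend on the past indices. Keeping these contractions fixed while varying $\delta$ shows that each $\Gamma_K$ is continuous in $\delta$. By (3), $\rho_*^2\le\rho_{\rm ad}^2\le1/\theta+\epsilon$ for small $\delta>0$.

For the lower bound on $\rho_h$, let
$$\chi_k=2^{(k+h)/2}\,\mathbf 1\{i_{-h}=\dots=i_{k-1}=1\},$$
so that $\mathbb E\chi_k^2=1$. Start from $y^0=a\chi_0$ and $z_j^0=b\chi_0$, and use $u_1^k=u_2^k=b\chi_k$.

For $\delta=0$, induction gives $y^k=a\chi_k$. It also shows that $z_j^k$ is nonnegative, has second moment $b^2$, and vanishes unless the last $j$ indices equal 1. So $v^k$ and $u_j^k$ have equal second moments, and both vanish off the event $\sigma_k=(1,\dots,1)$. The trajectory is therefore $h$-admissible. Taking $\delta>0$ changes only $z_h$ and does not decrease it, so the trajectory remains $h$-admissible. Since $\mathbb E(y^k)^2=a^2$ for all $k$, (7) forces $\rho_h\ge1$.

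**Statement 2.** Given positive integers $a_1,\dots,a_N$, let $S=\sum_j\varepsilon_ja_j$ with independent uniform signs. Computing $\mathbb P(S=0)$ is the counting version of PARTITION, a standard #P-complete problem.

Fix $t\in\{0,1\}$ and $0<\delta\le1/2$. Use the state $(x_0,\dots,x_N,y_1,\dots,y_N)$ with $v=x_N$, and abbreviate $y_0=tx_0$. In mode $i$, set
$$x_0^+=y_N+u_i,\qquad x_j^+=x_{j-1},\qquad y_j^+=y_{j-1}+(-1)^ia_jx_{j-1}\quad(1\le j\le N),$$
and add $\delta u_i$ to $x_N^+$. This system is nondegenerate. Writing $u^k$ for the sampled input, we have
$$v^{k+N}=x_0^k+\delta u^{k+N-1},\qquad x_0^{k+N+1}=X_kx_0^k+u^{k+N}.$$
Here $X_k$ is determined by $i_k,\dots,i_{k+N-1}$ and has the law of $t+S$.

Put $G_t=(\mathbb E(1+|t+S|)^2)^{1/2}$. Choose $u^{k+N}=\pm v^{k+N}$, with the sign of $X_k$, when $k$ is a multiple of $N+1$. Set all other inputs $u$ to zero. This gives $\rho_{\rm ad}^{N+1}\ge G_t$.

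Conversely, on any admissible trajectory, the norms $Z_k=\|x_0^k\|_2$ and $W_k=\|v^{k+N}\|_2$ satisfy
$$W_k\le Z_k+\delta W_{k-1},\qquad Z_{k+N+1}\le G_tZ_k+\delta W_{k-1}.$$
Let $r^{N+1}=G_t+2\delta$, so that $r\ge1$. Induction gives $Z_k\le cr^k$ and $W_k\le2cr^k$, with $c$ proportional to $\|\xi^0\|$. The other blocks are bounded multiples of recent values of $x_0$. By Lemma 9,
$$G_t\le\rho_*^{N+1}\le G_t+2\delta .$$
Since $S$ is symmetric and integer valued,
$$G_1^2-G_0^2=1+2(\mathbb E|S+1|-\mathbb E|S|)=1+2\,\mathbb P(S=0).$$
The probability is a multiple of $2^{-N}$. It can therefore be recovered from the two rates, with $\log(1/\delta)$ and the precision $b$ polynomial in the input length. ∎

### 5.3 Analytical Proof for SAGA (Corollary 3)

**Statement 1.** Consider an admissible trajectory, and put
$$u=\|x\|,\qquad S_1=\frac1{nL}\sum_j\|y_j\|,\qquad S_2=\frac1{nL^2}\sum_j\|y_j\|^2 .$$
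Let $\eta=\alpha^2L^2$ and $\mu=1/(n(\rho-\beta))$.

The constraint $q_0\ge0$ says $\|\bar w-\frac{L+m}2x\|\le\frac{L-m}2u$. Hence $\|x-\alpha\bar w\|\le(1-\alpha m)u$. Also $\|w_j\|\le Lu$. Splitting (2) into its conditional mean and variance gives
$$\begin{aligned}\mathbb E(u^+)^2&\le(1-\alpha m)^2u^2+\eta(u^2+2uS_1+S_2)\\&\le\big[(1-\alpha m)^2+\eta(1+\mu)\big]u^2+\frac\eta\mu S_1^2+\eta S_2 .\end{aligned}$$
Next, $\mathbb ES_2^+\le\beta S_2+u^2/n$. Since $S_1^+\le S_1+(u-\|y_i\|/L)/n$, we also have
$$\mathbb E(S_1^+)^2\le\Big(\beta S_1+\frac un\Big)^2+\frac{S_2}{n^2}\le\rho\Big(\beta S_1^2+\frac{\mu u^2}n\Big)+\frac{S_2}{n^2}.$$
The last step is Cauchy–Schwarz with $\beta+1/(n\mu)=\rho$. Define
$$V=u^2+\frac{\eta n}\rho S_1^2+\frac{\eta\,(1+1/(n\rho))}{\rho^2-\beta}S_2 .$$
In the resulting bound on $\mathbb EV^+$, the coefficients of $S_1^2$ and $S_2$ are exactly $\rho^2$ times those in $V$. The coefficient of $u^2$ is the left side of (6). Thus $\mathbb EV^+\le\rho^2V$. As $S_1^2\le S_2$, the function $V$ is comparable to $\|\xi\|^2$, so $\rho_*\le\rho$.

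**Statement 2.** Both $\varphi_j$ increase from 4 to infinity. On $(0,1)$ we have $\varphi_1<\varphi_0$, because $\sqrt{1-s}<1-s/2$. So the roots exist and $s_0<s_1$.

For $0<s<s_1$ and large $n$, condition (6) holds with $\rho^2=1-s/n$. This gives $\liminf n(1-\rho_*^2)\ge s_1$. Appendix A proves the matching inequality.

It remains to bound $\rho_0$. Put $\ell^2=L^2-m^2$, $d_j=y_j-\bar y$, $X_k=\mathbb E\|x^k\|^2$ and $D_k=\frac1n\sum_j\mathbb E\|d_j^k\|^2$. Start from orthogonal vectors $x^0,y_1^0,\dots,y_n^0$, with the $y_j^0$ of equal length, and use
$$w_j^k=mx^k-c_kd_j^k,\qquad c_k=\ell\sqrt{X_k/D_k}.$$
Permutation symmetry and $\sum_jd_j=0$ give $\mathbb E\langle x^k,d_j^k\rangle=0$ and $\mathbb E\|d_j^k\|^2=D_k$. Hence $\bar w^k=mx^k$ and $\mathbb E\|w_j^k\|^2=L^2X_k$. The trajectory is $0$-admissible.

We have $x^+=(1-\alpha m)x+\alpha(1+c_k)d_i$, so
$$X_{k+1}=(1-\alpha m)^2X_k+\alpha^2\big(\sqrt{D_k}+\ell\sqrt{X_k}\big)^2 .$$
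The entry $y_i$ changes by $\Delta=(mx-\bar y)-(1+c_k)d_i$. The quantity $\frac1n\sum_j\|d_j\|^2$ then changes by $(2\langle d_i,\Delta\rangle+\beta\|\Delta\|^2)/n$. Averaging gives
$$D_{k+1}\ge\Big[1+\frac{c_k^2-1}n-\frac{(1+c_k)^2}{n^2}\Big]D_k\ge\Big(\beta-\frac2{n^2}\Big)D_k+\Big(\frac1n-\frac2{n^2}\Big)\ell^2X_k .$$

Fix $s\in(s_0,1)$. Since $\varphi_0(s)=(1+(1-s)^{-1/2})^2$, we can choose $0<\omega<(1-s)^{-1/2}$ with $s+b(1+\omega)^2>2a$. Take $X_0=1$ and $D_0=\omega^2\ell^2$. For large $n$, the two recursions imply by induction that
$$X_k\ge(1-s/n)^k,\qquad D_k\ge\omega^2\ell^2(1-s/n)^k .$$
In particular every $c_k$ is well defined. By (7), $\rho_0^2\ge1-s/n$. Let $s\downarrow s_0$. ∎

### 5.4 Proof of the General Lower Bound (Corollary 4)

Choose $j$ with $\pi_j\le1/n$. Take $p=1$, $f_j(x)=mx^2/2-nmx$, and $f_l(x)=mx^2/2$ for $l\ne j$. Then $x^*=1$, so $\xi^*\ne0$. A run from $\xi^0=0$ stays at zero until $j$ is sampled. Hence $\rho_*^2\ge1-1/n$.

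The second bound uses a renewal argument familiar from mean-square small-gain theory (see Bamieh, 2012). We may assume $\rho_*<1$. Fix $\rho\in(\rho_*,1)$, and recall that $\rho_*=\rho_{\rm ad}$ by Lemma 9.

Put $\ell^2=L^2-m^2$. At each time $k$, take unit vectors $\zeta_1^k,\dots,\zeta_n^k$ with zero sum in a new orthogonal plane. The inputs $w_j^k=mv^k+\ell\|v^k\|\zeta_j^k$ are admissible. Define
$$A_i'=A_i+mb_iC,\qquad H_t=CA'_{i_{t-1}}\cdots A'_{i_1}b_{i_0}\quad(t\ge1).$$
Orthogonality and independence give
$$\mathbb E\|v^k\|^2\ge\ell^2\sum_{t=1}^k\mathbb EH_t^2\ \mathbb E\|v^{k-t}\|^2 .$$
If $v^0\ne0$, the series $\sum_k\rho^{-2k}\mathbb E\|v^k\|^2$ is finite and positive. Summing the last inequality therefore gives $\ell^2\sum_t\rho^{-2t}\mathbb EH_t^2\le1$.

Now take the scalar equilibrium with $x^*=1$ and $w^*=0$. It satisfies $(A_i'-I)\xi^*=mb_i$. With $\hat A=\sum_i\pi_iA_i'$, we get
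$$m\,\mathbb EH_t=C\hat A^{t-1}(\hat A-I)\xi^* .$$
The feedback $w_j=mv$ is admissible, so $\hat A^t\to0$. The sum over $t$ telescopes to $\sum_t\mathbb EH_t=-1/m$. By Cauchy–Schwarz,
$$\frac1{m^2}\le\Big(\sum_{t\ge1}\rho^{-2t}\mathbb EH_t^2\Big)\Big(\sum_{t\ge1}\rho^{2t}\Big)\le\frac{\rho^2}{\ell^2(1-\rho^2)}.$$
Thus $\rho^2\ge1-m^2/L^2$. Let $\rho\downarrow\rho_*$. ∎

### 5.5 Analytical Proof for SAG (Corollary 5)

Identify $\mathbb R^2$ with $\mathbb C$, and use the admissible inputs $w_j=cv$, where $c=\frac{L+m}2+\mathrm i\,\frac{L-m}2$. The pair $(\mathbb E\bar y,\mathbb Ex)$ evolves by a matrix with determinant $\beta=1-1/n$ and trace $T=1+\beta-\alpha c/n$.

Suppose $\rho_*\le1$. By Lemma 9, both eigenvalues lie in the closed unit disc. Write the one of larger modulus as $Re^{\mathrm i\phi}$, where $\sqrt\beta\le R\le1$. Then
$$T=(R+\beta/R)\cos\phi+\mathrm i\,(R-\beta/R)\sin\phi$$
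lies in the ellipse with semiaxes $1+\beta$ and $1-\beta$. That is,
$$\Big(1-\frac{\alpha(L+m)}{2(2n-1)}\Big)^2+\frac{\alpha^2(L-m)^2}4\le1 .$$
Expanding the first square gives $\alpha\le4(L+m)/((2n-1)(L-m)^2)$. ∎

## 6. Conclusion and Future Work

Letting the certificate depend on recent indices makes the jump system analysis exact for sector-bounded gradients. The worst-case cost of keeping only $h$ indices is precisely $\sqrt{\theta_h}$. Infeasibility of the LMI now yields a lower bound on the true rate. Three questions remain open.

**Smooth convex components.** The functions in Lemma 9 obey the sector inequalities, but they need not be convex or $L$-smooth. A converse for smaller classes must also respect inequalities between different query points, including points on different sample paths.

**Smaller certificates.** When $\rho_*$ is close to one, Theorem 1 needs a long memory to resolve $1-\rho_*$. For SAGA, one nonquadratic term sufficed asymptotically. It would be useful to know which symmetric methods have similarly compact certificates.

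**Fixed dimension.** Our worst-case instances depend on the horizon, and their dimension grows with it. The rate for a prescribed $p$ may be smaller.

## Appendix A. The Matching Lower Bound for SAGA

Rescale so that $L=1$. Then $\alpha^2=b/n$ and $m=O(n^{-1/2})$. Fix $s\in(s_1,\min\{1,2a\})$, and put
$$r=1-s/n,\qquad\ell=1-m,\qquad K=\lceil n\log^2n\rceil .$$
We prove $\rho_{\rm ad}^2\ge1-(s+o(1))/n$. By Lemma 9, this gives $\limsup n(1-\rho_*^2)\le s_1$.

**Reduction to one block.** Suppose an admissible trajectory with $y^0=0$ and $x^0\neq0$ has $\mathbb E\|x^K\|^2\ge G\|x^0\|^2$. We restart it every $K+2$ steps.

At a restart time $t$, open a new orthogonal subspace. In all older subspaces, use $w_j=mx$ from then on. In the new subspace, first input $\ell\|x^t\|\zeta_j$, where the $\zeta_j$ are unit vectors with zero sum. At the next step, use $w_{i_t}=0$ and $w_j=\frac n{n-1}mx$ for $j\ne i_t$ in that subspace. Both steps are admissible for large $n$.

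With probability $1/n$ we have $i_{t+1}=i_t$. By (2), the new component then has $y=0$ and $\|x\|=\alpha\ell\|x^t\|/n$. In this event, run a scaled copy of the given trajectory there. Otherwise use $w_j=mx$. Repeating the construction gives
$$\rho_{\rm ad}^{2(K+2)}\ge G\alpha^2\ell^2/n^3 .$$
Since $K/(n\log n)\to\infty$, it suffices to obtain $G\ge cr^K$ for a constant $c>0$.

**The trajectory.** Let $\lambda=(1-\alpha m)^2/r=1-(2a-s+o(1))/n$. We have
$$\varphi_1(s)=\int_0^\infty(1+e^{sz/2})^2e^{-z}\,dz,\qquad b\varphi_1(s)>2a-s .$$
So there is an integer $M$ with
$$u:=\frac b{2a-s}\int_0^M(1+e^{sz/2})^2e^{-z}\,dz>1 .$$
Take orthonormal vectors $e_0,\dots,e_n$, and write $U_k=\|x^k\|^2/r^k$. Start with $y^0=0$ and $x^0=\sqrt{U_0}\,e_0$, where $U_0=u\lambda^{-Mn}=O(1)$. Let $\varepsilon_j^k=\pm1$ change sign each time $j$ is sampled, and use
$$w_j^k=mx^k+\ell r^{k/2}\Big(\varepsilon_j^ke_j-\frac1n\sum_{l=1}^n\varepsilon_l^ke_l\Big).$$
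This input is admissible as long as $U_k\ge1$.

Set $t_j^k=r^{-(k-\tau)/2}$ if $j$ was last sampled at time $\tau<k$, and $t_j^k=0$ if it has not been sampled. Fix $\eta\in(0,1-s)$. Let $T$ be the first time at which
$$U_k\notin[1,\log^3n]\qquad\text{or}\qquad\max_j(t_j^k)^2>n^{1-\eta}.$$
From time $T$ onward, use $w_j=mx$. We show that $\mathbb P(T\le K)=o(1)$.

The second stopping condition requires a sampled index to go unvisited for $(1-\eta+o(1))\,n\log n/s$ steps. A union bound gives probability at most $Kn^{-(1-\eta)/s+o(1)}=o(1)$.

**The recursion for $U_k$.** For $k<T$, equation (2) has the form $x^{k+1}=(1-\alpha m)x^k+r^{k/2}N_k$, where $N_k$ has conditional mean zero. With $i=i_k$,
$$N_k=-\alpha\ell(1+t_i^k)\,\varepsilon_i^ke_i+O(n^{-1/2-\eta/3}). \tag{12}$$
Indeed, the terms $mx$ and the averaged terms contribute at most $O(\alpha n^{-1/2}\log^{3/2}n)\max_j(1+t_j^k)$. Consequently,
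$$U_{k+1}=\lambda U_k+\Delta_k+\|N_k\|^2/r,\qquad\Delta_k=\tfrac{2(1-\alpha m)}r\langle r^{-k/2}x^k,N_k\rangle .$$
The $\Delta_k$ are martingale differences. By (12) and orthonormality, their conditional variances are $O(n^{-1-\eta/2})$. Doob's inequality shows that their partial sums up to $\min\{T,K\}$ are uniformly $o(1)$ in probability. Summation by parts gives the same for their $\lambda$-discounted sums.

**The upper boundary.** Summing a geometric series gives $\mathbb E(t_{i_k}^k)^2\le1/(1-s)$. By (12), the expected sum of $\|N_k\|^2$ before $\min\{T,K\}$ is $O(\log^2n)$. Markov's inequality then shows that, with probability $1-o(1)$, $U_k<\log^3n$ for all $k\le\min\{T,K\}$.

**The lower boundary.** Let $Z_k=(1+t_{i_k}^k)^2$ if $i_k$ was sampled during the preceding $Mn$ steps, and $Z_k=0$ otherwise. By (12), $\|N_k\|^2\ge(b-o(1))Z_k/n$ for $k<T$. For $k\ge Mn$, the mean $\mathbb EZ_k$ does not depend on $k$ and tends to the integral in the definition of $u$.

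The $Z_k$ are uniformly bounded, and changing one index changes at most three of them. By McDiarmid's inequality and a union bound, all the sums $\frac1n\sum_{t<k}\lambda^{k-1-t}Z_t$ with $k\le K$ are within $o(1)$ of their means, with probability $1-o(1)$. Together with the martingale estimate, this gives
$$U_k\ge\lambda^kU_0+u\big(1-\lambda^{\max\{k-Mn,0\}}\big)-o(1)\ge u-o(1)>1$$
for all $k\le\min\{T,K\}$, with probability $1-o(1)$.

Thus $T>K$ with probability $1-o(1)$. For large $n$ we may take $G=r^K/(2U_0)$, which completes the proof of Corollary 3. ∎
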